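# Sharp Ultimate Bounds for Open Multi-agent Systems over Dynamic Undirected Signed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the synchronization errors of a first-order open multi-agent system over undirected signed graphs can be in the long run. Suppose that at most $N$ agents are present, that agents enter one at a time, that initial and entering states are bounded by $B$, and that the errors created at each switch have norm at most $\bar\Phi$. For every gain $k>0$ and average dwell time $\tau>0$, we give an explicit ultimate bound that needs no connectivity and involves no Laplacian eigenvalue. Its leading term is $(NB^2\bar\Phi^2/4k\tau)^{1/4}$. If $\bar\Phi\ge2B$ and $1/N\ll k\tau\ll N$, this is the exact worst case as $N\to\infty$, constant included, even over connected graphs. We also treat single-edge switches, networks that grow without bound, and convergence under infinitely many switches.

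## I. Introduction

In an open multi-agent system (OMAS), agents and links appear and disappear while the protocol is running. Social networks and robot teams are typical examples. Since each change can create new disagreement, a basic question is how much disagreement persists, and how this depends on the size of the network and the pace of the changes.

Gossip algorithms with arrivals and departures were studied in [4], and stability notions for states of varying dimension were introduced in [5]. Performance limits for open averaging appear in [6], and graphs sampled from graphons are treated in [7]. Xue, Tang, Ren and Qian [3] model an OMAS as a switched system of varying dimension and prove practical stability under average dwell-time conditions. Their framework is used for collision avoidance in [8].

Antagonistic interactions are commonly modeled by signed graphs [9]. The work closest to ours is that of Sekercioglu, Fontan and Dimarogonas [1] on undirected signed OMAS. They prove that the edge errors are practically stable if the average dwell time exceeds a threshold [1, Theorem 4], and that they converge to zero if there is a last switch [1, Theorem 5]. Their sequel [2] extends practical stability to digraphs. The threshold depends on Laplacian spectra, and is of order $N^2\log N$ on paths with $N$ nodes. The worst-case size of the ultimate bound is left undetermined.

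In this paper, we determine that size for the protocol of [1]. We add the hypothesis that agents enter one at a time and that initial and entering states are bounded. Our results are as follows.

1. For bounded size, bounded jumps and any positive average dwell time, we give an explicit ultimate bound that grows as $N^{1/4}$ (Theorem 1). The usual spectral-gap estimate grows as $N$.
2. For $\bar\Phi\ge2B$ and $1/N\ll k\tau\ll N$, this bound is asymptotically exact, even when the graphs are connected and only the most recent agent may leave, as in [1] (Theorem 2).
3. If each switch creates or changes the sign of at most one edge, a dwell time of order $N/k$ is necessary and sufficient for an ultimate bound independent of $N$. With a fixed dwell time and no limit on the size, the worst-case error grows as $t^{1/4}$ (Theorem 3).
4. Under any positive average dwell time, convergence needs no last switch. For bounded size, it holds exactly when the jumps tend to zero (Theorem 4).

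The upper bound comes from following the state norm and the error norm together, in a planar region bounded by a segment and an elliptic arc. The lower bound comes from a network that nearly travels along that arc by repeatedly copying one unbalanced loop. We borrow two classical tools: the monotonicity of the Dirichlet quotient, which underlies the logarithmic convexity method [13], and the description of average dwell time [10] by a timer [11]. Bounding edge lengths without connectivity is also the theme of Chazelle's $s$-energy [14], which concerns sums over time in closed systems.

*Notation:* $|\cdot|$ is the Euclidean norm and $\mathbf 1$ is the all-ones vector. Signals are right-continuous, with left limits $f(t^-)$. We write $a\ll b$ for $a=o(b)$.

## II. Preliminaries on Signed Graphs and Edge-Based Formulation

A signed graph $\mathcal G$ on $n\ge1$ nodes has adjacency weights $a_{ij}=a_{ji}\in\{0,\pm1\}$, with $a_{ii}=0$. An edge is *cooperative* if $a_{ij}=1$ and *antagonistic* if $a_{ij}=-1$. The graph is *structurally balanced* (SB) if there are signs $d_i\in\{\pm1\}$ with $a_{ij}=d_id_j$ on every edge. Otherwise, it is *structurally unbalanced* (SUB), and it has a cycle with an odd number of antagonistic edges [9].

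Orient the edges arbitrarily. For $x\in\mathbb R^n$, the error on the edge $(i,j)$ is $e_{ij}=x_i-a_{ij}x_j$. In vector form, $e=E_s^\top x$, where $E_s$ is the signed incidence matrix. The signed Laplacian is $L_s=E_sE_s^\top$. We call the sum of the squared errors on a set of edges its *energy*.

The following elementary fact relates the errors to bipartite and trivial consensus.

**Lemma 1.** *Let $\mathcal G$ be connected. If it is SB, then $|d_ix_i-d_jx_j|\le\sqrt n\,|e|$ for all $i,j$. If it is SUB, then $|x_i|\le\sqrt n\,|e|$ for all $i$.*

*Proof.* In the SB case, sum the absolute errors along a path from $i$ to $j$ and apply the Cauchy–Schwarz inequality.

In the SUB case, take a cycle with an odd number of antagonistic edges. For each node $j$ on it, $2|x_j|$ is at most the sum of the absolute errors on the cycle. Join $i$ to the cycle by a shortest path. Then $|x_i|$ is at most the sum of the absolute errors on the path and the cycle, which together have at most $n$ edges. Apply Cauchy–Schwarz again. ∎

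## III. Model and Problem Formulation

At time $t$, there are $n(t)\ge1$ agents interconnected over a signed graph $\mathcal G(t)$. The graph is constant between the switching instants $0<t_1<t_2<\cdots$, and the agents obey

$$
\dot x_i=-k\sum_j|a_{ij}|\,(x_i-a_{ij}x_j),\qquad\text{that is,}\qquad \dot x=-kL_sx, \tag{1}
$$

with $k>0$. At a switch, agents may enter or leave, and edges may be created, deleted or change sign. The agents that remain keep their states. As in [1], [3], the errors then satisfy

$$
e(t_l)=\Xi_l\,e(t_l^-)+\Phi_l. \tag{2}
$$

We take $\Xi_l$ to be the $0$–$1$ matrix that retains the edges that persist with the same sign. Thus, $\Phi_l$ lists the errors on the edges that are new or have changed sign, and the two terms in (2) have disjoint supports.

**Assumption 1.** There are $\tau>0$ and $\hat N\ge1$ such that every interval $[s,t]$ contains at most $\hat N+(t-s)/\tau$ switching instants.

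**Assumption 2.** At most one agent enters at each switch. The initial states and the states of entering agents lie in $[-B,B]$, where $B>0$.

**Assumption 3.** There is $\bar\Phi>0$ such that $|\Phi_l|\le\bar\Phi$ for all $l$.

**Assumption 4.** $n(t)\le N$ for all $t$.

*Remark 1.* Assumption 1 is the average dwell-time condition of [10], with no lower threshold on $\tau$. With finitely many modes, it follows from the transition-dependent condition of [1], imposed on every interval, by summing over the transitions. Assumptions 3 and 4 correspond to the bounded jumps and the finite mode set of [1]. Assumption 2 is additional. We do not assume connectivity.

**Definition 1.** The *worst-case ultimate bound* $\varepsilon^*$ is the supremum of $\limsup_{t\to\infty}|e(t)|$ over all OMAS satisfying Assumptions 1–4 with the given constants.

No ultimate bound that holds throughout this class can be smaller than $\varepsilon^*$. Our problem is to compute $\varepsilon^*$.

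## IV. Energy Inequalities for Signed Laplacians

Throughout, $V:=|e|^2$ and $W:=|x|^2$. The first two lemmas collect standard facts.

**Lemma 2.** *Between switches,*

$$
\dot W=-2kV,\qquad \dot V\le-\frac{2kV^2}{W}\quad\text{if }W>0. \tag{3}
$$

*Hence, $V$, $W$ and the Dirichlet quotient $V/W$ are nonincreasing between switches. On a fixed graph,*

$$
V(t)\le\frac{W(0)}{2kt},\qquad W(t)\ge W(0)-2ktV(0). \tag{4}
$$

*Under Assumption 2, $|x_i(t)|\le B$ at all times, and*

$$
V(t_l)\le V(t_l^-)+|\Phi_l|^2,\qquad W(t_l)\le W(t_l^-)+B^2. \tag{5}
$$

*Proof.* Since $V=x^\top L_sx$, we have $\dot W=-2kV$ and $\dot V=-2k|L_sx|^2$. Together with $V^2\le W|L_sx|^2$, this gives (3) and the monotonicity claims. Then (4) follows from $W(0)-W(t)=2k\int_0^tV$.

In (1), an agent of largest modulus cannot increase its modulus, so $[-B,B]^n$ is invariant. Finally, (5) follows from the disjoint supports in (2) and from Assumption 2. ∎

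**Lemma 3.** *Let $Z$ be piecewise $C^1$ on $[s,t]$, with no upward jumps. Suppose that $\dot Z\le-\alpha Z^2$ wherever $Z>0$, for an integrable function $\alpha\ge0$. If $Z(t)>0$, then $Z(s)>0$ and $1/Z(t)\ge1/Z(s)+\int_s^t\alpha$.*

*Proof.* The function $Z$ cannot pass from a nonpositive value to a positive one, so $Z>0$ on $[s,t]$. There, $1/Z$ has derivative at least $\alpha$ and no downward jumps. ∎

We now introduce the graphs used for the lower bound. Fix integers $m\ge2$, $b\ge2$ and $n_0\ge2b$. Take disjoint cooperative cliques $C_0,\dots,C_{m-1}$, where $C_0$ has $n_0$ nodes and each of the others has $b$ nodes.

A *loop* is a path with $m$ edges that starts in $C_0$, visits $C_1,\dots,C_{m-1}$ in order, and ends at another node of $C_0$. Its last edge is antagonistic and the others are cooperative. Fix $b$ node-disjoint loops, and let $\mathcal G_g$ consist of the cliques and the first $g$ loops. For $g\ge1$, this graph is connected and SUB.

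The key property is that, when $g\ll b$, a new loop carries hardly more energy than $V/g$.

**Lemma 4.** *Let $1\le g<b$, and let $x$ have entries in $[-1,1]$. Let $V$ be the energy of $\mathcal G_g$, let $U$ be the energy of loop $g+1$, and let $c_0$ be the mean of $x$ on $C_0$. Then*

$$
U\le\Big(1+24\sqrt{g/b}\Big)\frac Vg, \tag{6}
$$

$$
\frac{4gc_0^2}{m}\le\Big(1+\frac2{\sqrt b}\Big)^2V,\qquad W\le n_0c_0^2+(m-1)b+\frac Vb. \tag{7}
$$

*Proof.* Write $x=\bar x+z$, where $\bar x$ equals the mean $c_i$ of $x$ on each $C_i$. The energy of a clique with $p$ nodes is $p$ times the squared norm of $z$ on it. Hence, $|z|^2\le V/b$. Since $W=|\bar x|^2+|z|^2$, the second inequality in (7) follows.

A union of node-disjoint loops has maximum degree two, so the error vector of $z$ on it has norm at most $2|z|$. For $\bar x$, all loops have the same energy $P$. The triangle inequality gives

$$
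\sqrt{gP}\le\sqrt V+2|z|\le\Big(1+\frac2{\sqrt b}\Big)\sqrt V,
$$

$$
\sqrt U\le\sqrt P+2|z|\le\Big(1+4\sqrt{g/b}\Big)\sqrt{V/g}.
$$

Squaring the second estimate gives (6), because $g/b\le1$.

The $m$ errors of $\bar x$ along a loop are $c_0-c_1,\dots,c_{m-2}-c_{m-1}$ and $c_{m-1}+c_0$. They sum to $2c_0$, so $P\ge4c_0^2/m$. This gives the first inequality in (7). ∎

## V. Sharp Bounds for Bipartite Consensus on OMAS

We first prove practical stability with an explicit bound and show that this bound is asymptotically exact. We then turn to single-edge switches and to convergence.

**Theorem 1.** *Consider the OMAS (1) under Assumptions 1–4, and let $\bar w=(N+\hat N)B^2$. For all $t\ge0$,*

$$
|e(t)|^2\le\frac{|e(0)|^2}{1+2kt|e(0)|^2/\bar w}+\varepsilon^2, \tag{8}
$$

*where*

$$
\varepsilon^2=\frac{B\bar\Phi}{2}\sqrt{\frac{N+\hat N}{k\tau}}+\hat N\bar\Phi^2+\frac{B^2}{2k\tau}. \tag{9}
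$$

*The estimate at time $t$ requires Assumption 4 only on $[0,t]$.*

*Proof.* We first absorb the jumps into a timer $\chi$. Set $\chi(0)=0$, increase $\chi$ by one at each switch, and let it decrease at rate $1/\tau$ while it is positive.

If $\chi(t)>0$, let $t_p\le t$ be the last switching instant with $\chi(t_p^-)=0$. Then $\chi(t)$ equals the number of switches in $[t_p,t]$ minus $(t-t_p)/\tau$. Thus, $0\le\chi\le\hat N$ by Assumption 1.

Let $r=\bar\Phi^2/\tau$, and define

$$
v=V-\bar\Phi^2\chi-\frac{B^2}{2k\tau},\qquad w=W+B^2(\hat N-\chi).
$$

Then $v\le V$ and $W\le w\le\bar w$. By (5), neither $v$ nor $w$ jumps upward. By (3) and $\dot\chi\ge-1/\tau$, wherever $v>0$ we have

$$
\dot v\le r-\frac{2kv^2}{w},\qquad \dot w\le-2kV+\frac{B^2}{\tau}\le-2kv. \tag{10}
$$

Fix $\omega>\bar w$, and define $\psi>0$ by

$$
\psi(w)^2=\begin{cases}\dfrac{r\omega}{4k},&0\le w\le\omega/2,\\[2mm] \dfrac rk\,w\Big(1-\dfrac w\omega\Big),&\omega/2\le w<\omega.\end{cases}
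$$

The function $\psi$ is $C^1$ and nonincreasing. Moreover, for $0<w<\omega$,

$$
r-\frac{2k\psi^2}{w}+2k\psi\psi'\le0. \tag{11}
$$

Indeed, on the first branch the left side equals $r(1-\omega/(2w))\le0$. On the second, it equals $r-2r(1-w/\omega)+r(1-2w/\omega)=0$.

Now let $Z=v-\psi(w)$. Since $\psi$ is nonincreasing, $Z$ has no upward jumps. Wherever $Z>0$, we have $v>\psi>0$. Using (10), $\psi'\le0$ and (11), we obtain

$$
\dot Z\le r-\frac{2k(\psi+Z)^2}{w}+2k\psi\psi'\le-\frac{2kZ^2}{w}\le-\frac{2kZ^2}{\omega}.
$$

Since $Z(0)\le V(0)$, Lemma 3 gives $Z(t)\le V(0)/(1+2ktV(0)/\omega)$. Finally,

$$
V\le Z+\sqrt{\frac{r\omega}{4k}}+\hat N\bar\Phi^2+\frac{B^2}{2k\tau}.
$$

Letting $\omega\downarrow\bar w$ proves (8). ∎

*Remark 2.* Let $\lambda$ be the least nonzero Laplacian eigenvalue among the modes. Then $\dot V\le-2k\lambda V$, and the same timer gives $\limsup V\le\hat N\bar\Phi^2+\bar\Phi^2/(2k\tau\lambda)$ without Assumption 2. This is a standard estimate for impulsive systems, cf. [12], and it grows as $N^2$ on paths. The contribution of Theorem 1 is to replace $N^2$ by $\sqrt N$, with the best constant.

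In the lower bounds, we rescale state and time so that $B=k=1$. This replaces $\tau$ by $k\tau$ and $\bar\Phi$ by $\bar\Phi/B$. We call $1-x_i\ge0$ the *deficit* of agent $i$. We call a network *ordered* if every agent except the oldest has an older neighbor. An ordered network is connected.

The next lemma allows a transient to be repeated indefinitely.

**Lemma 5.** *Let $\mathcal H$ be a connected cooperative graph on $N\ge2$ nodes, and let $\eta>0$. From any ordered network with at most $N$ agents and states in $[-1,1]$, one can reach $\mathcal H$ with total deficit at most $\eta$ by finitely many switches, at least $\tau$ apart. The network stays ordered and has at most $N$ agents. Each switch removes the youngest agent, adds an agent of state $1$ with one edge, or adds one edge.*

*Proof.* Remove the youngest agent repeatedly until one agent remains, and let $s$ be its deficit. If $s>\eta$, attach a newcomer of state $1$ by a cooperative edge. The deficit of the old agent then tends to $s/2$. Wait until it is at most $2s/3$, and remove the newcomer. Repeat until the deficit is at most $\eta$.

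Now add agents of state $1$ along a spanning tree of $\mathcal H$, and then add the remaining edges one at a time. These switches preserve the total deficit, as does the flow on a cooperative graph. At every step, we may wait at least $\tau$. ∎

**Theorem 2.** *Fix $k$, $B$, $\hat N$ and $\bar\Phi\ge2B$. Let $N\to\infty$, where $\tau$ may depend on $N$ and satisfies $1/N\ll k\tau\ll N$. Then*

$$
\varepsilon^*=(1+o(1))\left(\frac{NB^2\bar\Phi^2}{4k\tau}\right)^{1/4}. \tag{12}
$$

*The same holds if the supremum is restricted to OMAS in which all graphs are connected, switches are at least $\tau$ apart, only the youngest agent may leave, and edges are deleted only with a departing agent.*

*Proof.* The upper bound follows from Theorem 1, since the last two terms of (9) are $o(\sqrt{N/k\tau})$.

For the lower bound, normalize $B=k=1$, and write

$$
\mu=\bar\Phi^2\ge4,\qquad \Delta=\sqrt{\mu N/\tau}.
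$$

Then $1\ll\Delta\ll N$ and $\tau\Delta\ll N$. Fix $m\ge2$. It suffices to construct an OMAS in the restricted class with

$$
\limsup_{t\to\infty}V(t)\ge(1-o(1))\sqrt{1-1/m}\;\frac\Delta2, \tag{13}
$$

because $m$ is arbitrary. Take the graphs $\mathcal G_g$ of Section IV with

$$
b=\lceil\sqrt{N\Delta}\,\rceil,\qquad n_0=N-(m-1)b,\qquad g\le\bar g:=\lceil m\Delta\rceil .
$$

Since $\bar g\ll b\ll N$, these graphs are well defined for large $N$. Start from a single agent of state $1$, and repeat the following round forever, pausing for a time $\tau$ between rounds. All $o(1)$ terms below are uniform over the rounds.

*Step 1: the first loop.* By Lemma 5, reach $\mathcal G_1$ without its antagonistic edge, with total deficit at most $1$. After a time $\tau$, add that edge, and call the state at this moment $x^0$. Each of these switches creates at most one edge, so $|\Phi_l|^2\le4\le\mu$. Now wait for a time $\theta=\max\{\tau,\sqrt{Nb}\}$, which satisfies $b\ll\theta\ll N$.

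Let $y$ equal $1-2i/m$ on $C_i$. Its energy on $\mathcal G_1$ is $4/m$. Also, $|y|^2\ge n_0$ and $|x^0-y|^2\le1+4(m-1)b\le4mb$. Apply Lemma 2 separately to the solutions starting at $y$ and at $x^0-y$. At the end of the wait,

$$
\sqrt V\le\sqrt{4/m}+\sqrt{2mb/\theta},\qquad \sqrt W\ge\sqrt{n_0-8\theta/m}-\sqrt{4mb}.
$$

Therefore,

$$
W=(1-o(1))N,\qquad \frac VW\le(1+o(1))\frac4{mN}. \tag{14}
$$

*Step 2: copying the loop.* Reset the clock. At each of the times $0,\tau,2\tau,\dots$, insert the next loops in order, as many as possible subject to $|\Phi_l|^2\le\mu$ and $g\le\bar g$. Stop as soon as $g=\bar g$ or $W=N/2$. This happens in finite time, because the Laplacian of $\mathcal G_g$ dominates that of $\mathcal G_1$, which is positive definite by Lemma 1.

Consider the quantity $V/(gW)$. It does not increase between switches, by Lemma 2. Regard the loops of one switch as inserted one after another. By (6), inserting loop $g+1$ multiplies this quantity by at most

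$$
\frac{g+1+24\sqrt{g/b}}{g+1}\le1+\frac{24}{\sqrt{gb}}.
$$

The product of these factors over $g<\bar g$ is at most $\exp(48\sqrt{\bar g/b})=1+o(1)$.

Put $\gamma=4g/(mN)$. By (14) and (6), there is $\delta=o(1)$ such that, throughout Step 2,

$$
V\le(1+\delta)\gamma W,\qquad U\le(1+\delta)\frac{4W}{mN}, \tag{15}
$$

where $U$ is the energy of the next loop. In particular, $V=O(\Delta)=o(b)$.

Since $W\ge N/2$, the second inequality in (7) gives $Nc_0^2\ge(1-o(1))W$. After enlarging $\delta=o(1)$, the first inequality in (7) then gives

$$
V\ge(1-\delta)\gamma W. \tag{16}
$$

*Step 3: the error at the stopping time.* If Step 2 stops with $g=\bar g$, then (16) gives $V\ge2(1-\delta)\Delta$, which exceeds the value in (13).

Otherwise, every switch is limited by the constraint $|\Phi_l|^2\le\mu$. Let $W_j$ and $\gamma_j$ be the values just after the switch at time $j\tau$, and let $J$ index the last switch. If switch $j$ inserts $p$ loops, then maximality and (15) give

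$$
(p+1)(1+\delta)\frac{4W_j}{mN}>\mu .
$$

Since $W_j\le N$ and $\mu\ge4$, it follows that, for $1\le j\le J$,

$$
\gamma_j-\gamma_{j-1}=\frac{4p}{mN}\ge\frac{\mu'}{W_j},\qquad \mu':=\mu\Big(\frac1{1+\delta}-\frac1m\Big)>0. \tag{17}
$$

Between switches, $W$ decreases and $\frac{d}{dt}(1/W)=2V/W^2\le2(1+\delta)\gamma/W$. Together with (17), this yields

$$
\frac1{W_j}-\frac1{W_{j-1}}\le\frac{2(1+\delta)\tau\gamma_{j-1}}{W_j}\le\frac{(1+\delta)\tau}{\mu'}\big(\gamma_j^2-\gamma_{j-1}^2\big). \tag{18}
$$

We have $W_0=(1-o(1))N$ by (14). The stopping time is within $\tau$ of the last switch, so $W_J=N/2+O(\tau\Delta)=(1/2+o(1))N$. Summing (18) therefore gives

$$
\gamma_J^2\ge(1-o(1))\frac{\mu'}{\tau N}.
$$

By (16), at the stopping time,

$$
V\ge(1-\delta)\gamma_J\frac N2\ge(1-o(1))\sqrt{1-1/m}\;\frac\Delta2 .
$$

Adding edges keeps the network ordered, so the round can be repeated. This proves (13). ∎

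The construction above inserts several edges at once. The fourth-root growth does not depend on this. Call a switch *elementary* if at most one edge is created or changes sign. Under Assumption 2, such a switch has $|\Phi_l|\le2B$.

**Theorem 3.** *Consider the OMAS (1) under Assumption 2, with elementary switches at least $\tau$ apart.*

*(i) Let $N\ge5$ and $k\tau\ge1/N$. The worst-case ultimate bound $\varepsilon_1^*$ over such systems with at most $N$ agents satisfies*

$$
\max\Big\{4,\ \frac1{20}\sqrt{\frac N{k\tau}}\Big\}\le\Big(\frac{\varepsilon_1^*}{B}\Big)^2\le4+2\sqrt{\frac N{k\tau}}. \tag{19}
$$

*Hence, $\varepsilon_1^*/B$ stays bounded as $N\to\infty$ if and only if $N/(k\tau)$ does.*

*(ii) With no bound on the number of agents,*

$$
\limsup_{t\to\infty}\frac{|e(t)|^2}{\sqrt t}\le\frac{B^2}{\tau\sqrt k}.
$$

*For every $\tau>0$, there is such a system, connected and without departures, for which this upper limit is at least $B^2/(20\tau\sqrt k)$.*

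*Proof.* Apply Theorem 1 with $\hat N=1$ and $\bar\Phi=2B$. The upper bound in (i) follows from $N+1\le6N/5$ and $1/(k\tau)\le\sqrt{N/(k\tau)}$. For (ii), use $N=n(0)+1+t/\tau$ on $[0,t]$. All terms of (8) and (9), except the first term of (9), then remain bounded.

For the lower bounds, normalize $B=k=1$.

(i) Take a cooperative star on $N$ nodes, with hub $h$ and state $\mathbf 1$. Let $K=\lceil\frac14\sqrt{N/\tau}\,\rceil$, so that $2K\le N-1$. Insert $K$ antagonistic edges between disjoint pairs of leaves, one every $\tau$ time units.

The first insertion gives $V=4$. After $j$ insertions, $V\le4j$ by Lemma 2. Hence, at the last insertion,

$$
W\ge N-4\tau K(K-1)\ge N-8\tau(K-1)^2\ge N/2. \tag{20}
$$

Each antagonistic edge $(i,j)$ forms a triangle with the hub, and

$$
2x_h=(x_h-x_i)+(x_h-x_j)+(x_i+x_j).
$$

These triangles are edge-disjoint, so $V\ge4Kx_h^2/3$. The edges of the star give $|x-x_h\mathbf 1|^2\le V$. Using $K\le N/2$, we obtain

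$$
W\le\Big(\sqrt{\frac{3N}{4K}}+1\Big)^2V\le\frac{5N}{2K}V. \tag{21}
$$

Thus, $V\ge K/5\ge\frac1{20}\sqrt{N/\tau}$. By Lemma 5, we can return to the cooperative star infinitely often, with total deficits tending to zero. Continuous dependence on the initial state proves the lower bound in (19).

(ii) We again proceed in rounds, starting from a single agent. Suppose the current network has $N'$ agents and contains a spanning star. Make its antagonistic edges cooperative, one at a time. Then attach a leaf of state $1$ to the hub every $\tau$ time units, until there are $N$ agents.

The total deficit is at most $2N'$, so $|x-\mathbf 1|^2\le4N'$ and $W\ge N-4N'$. Wait for a time $\max\{\tau,2N'\}$. By (4), applied to $x-\mathbf 1$, we then have $V\le1$.

Insert $K$ antagonistic edges between new leaves, as in (i). Inequality (21) still holds, and (20) becomes $W\ge N/2-4N'-2\tau K$. As $N\to\infty$ with the earlier rounds fixed, this round ends at time $t=(1+o(1))N\tau$, with

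$$
V\ge(1-o(1))\frac{K}{5}\ge(1-o(1))\frac{\sqrt t}{20\tau}.
$$

Choosing $N$ sufficiently large in each successive round proves the claim. ∎

In particular, no fixed dwell time guarantees practical stability of all growing networks. Our last result shows that the errors nevertheless converge when the jumps decay fast enough. Conditions on limits of $\Phi_l$ are understood to hold if there are finitely many switches.

**Theorem 4.** *Consider the OMAS (1) under Assumptions 1 and 2, and let $\bar n(t)=\max_{s\le t}n(s)$.*

*(i) If $\bar n(t_l)|\Phi_l|^2\to0$ or $\sum_l|\Phi_l|^2<\infty$, then $e(t)\to0$.*

*(ii) Under Assumption 4, $e(t)\to0$ if and only if $\Phi_l\to0$. Suppose that this holds and that all graphs are connected. Then $\max_{i,j}|d_ix_i-d_jx_j|\to0$ along the times at which $\mathcal G(t)$ is SB, where the $d_i$ are its current signs. Likewise, $\max_i|x_i|\to0$ along the times at which it is SUB.*

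*Proof.* Fix $s$, and let $Z(t)=V(t)-\sum_{s<t_l\le t}|\Phi_l|^2$. By Lemma 2, this function satisfies the hypotheses of Lemma 3 with $\alpha=2k/(B^2\bar n)$. Hence,

$$
V(t)\le\frac{B^2}{2kT}+\sum_{s<t_l\le t}|\Phi_l|^2,\qquad T=\int_s^t\frac{du}{\bar n(u)}. \tag{22}
$$

Since $\bar n(u)\le n(0)+\hat N+u/\tau$, the integral of $1/\bar n$ diverges. For fixed $T>0$ and large $t$, we can therefore choose $s=s(t)$ giving this value of $T$, and $s(t)\to\infty$.

For each $\xi\in(0,1)$, the set $\{u\in[s,t]:1/\bar n(u)>\xi\}$ is an interval. Applying Assumption 1 to it and integrating over $\xi$ gives

$$
\sum_{s<t_l\le t}\frac1{\bar n(t_l)}\le\hat N+\frac T\tau .
$$

Thus, under either hypothesis in (i), the sum in (22) tends to zero. Letting $T\to\infty$ proves (i).

In (ii), sufficiency follows from (i), and necessity follows from $|\Phi_l|\le|e(t_l)|$. Lemma 1 gives the remaining claims. ∎

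If there is a last switch, starting the clock there in Theorem 4 recovers the convergence conclusions of [1, Theorem 5].

## VI. Examples

*Signed paths.* Consider sign changes on a path with $N\ge3$ nodes. The extreme nonzero Laplacian eigenvalues satisfy $\lambda_{\min}\le\pi^2/N^2$ and $\lambda_{\max}\ge2$. The proof of [1, Theorem 4] uses the Lyapunov matrix $\frac12(E_s^\top E_s)^{-1}$, and its dwell-time threshold is

$$
\frac{\ln(2\lambda_{\max}/\lambda_{\min})}{2k\lambda_{\min}}\ge\frac{N^2}{2\pi^2k}\ln\frac{4N^2}{\pi^2}.
$$

For $N=10^4$ and $k=1$, this exceeds $8\cdot10^7$. Under Assumption 2, with elementary switches only one time unit apart, Theorem 1 gives $\limsup|e(t)|<10.3B$. This holds for paths and for all other undirected signed graphs with at most $10^4$ nodes.

*Directed graphs.* The symmetry of the interactions cannot be dropped. Let a hub follow a stationary leader of state $B$ through an antagonistic edge, and let $N-2$ further agents follow the hub cooperatively. At equilibrium, every agent except the leader has state $-B$.

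Change the sign of the leader's edge at time zero. The hub then has state $B(1-2\exp(-kt))$, and each of the other $N-2$ edges has an error of modulus $2Bkt\exp(-kt)$. Repeating the sign change at intervals that tend to infinity gives

$$
\limsup_{t\to\infty}|e(t)|^2\ge4\exp(-2)\,B^2(N-2),
$$

whatever dwell time is prescribed. Thus, Theorem 1 does not extend to the digraphs of [2].

## VII. Conclusions

For first-order OMAS over undirected signed graphs, with one bounded arrival per switch and bounded jumps, we obtained an ultimate bound that is independent of the graphs and holds for every positive average dwell time. For $\bar\Phi\ge2B$ and $1/N\ll k\tau\ll N$, it matches the worst case $(NB^2\bar\Phi^2/4k\tau)^{1/4}$ asymptotically. For elementary switches, we determined the worst case up to a constant factor. The exact constant for elementary switches, and the sharpness of the bound when $\bar\Phi<2B$, remain open.

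## References

[1] P. Sekercioglu, A. Fontan, and D. V. Dimarogonas, "Stability of open multi-agent systems over dynamic signed graphs," arXiv:2504.21443, 2025.

[2] P. Sekercioglu, A. Fontan, and D. V. Dimarogonas, "Stability of open multi-agent systems over dynamic signed digraphs," arXiv:2602.21738, 2026.

[3] M. Xue, Y. Tang, W. Ren, and F. Qian, "Stability of multi-dimensional switched systems with an application to open multi-agent systems," *Automatica*, 2022; arXiv:2001.00435.

[4] J. M. Hendrickx and S. Martin, "Open multi-agent systems: Gossiping with random arrivals and departures," *IEEE Conf. Decision and Control*, 2017.

[5] M. Franceschelli and P. Frasca, "Stability of open multiagent systems and applications to dynamic consensus," *IEEE Trans. Automatic Control*, 2021.

[6] C. Monnoyer de Galland and J. M. Hendrickx, "Fundamental performance limitations for average consensus in open multi-agent systems," arXiv:2004.06533, 2020.

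[7] R. Vizuete and J. M. Hendrickx, "Consensus on open multi-agent systems over graphs sampled from graphons," arXiv:2503.24025, 2025.

[8] E. Restrepo, A. Loría, I. Sarras, and J. Marzat, "Consensus of open multi-agent systems over dynamic undirected graphs with preserved connectivity and collision avoidance," *IEEE Conf. Decision and Control*, 2022.

[9] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Automatic Control*, 2013.

[10] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," *IEEE Conf. Decision and Control*, 1999.

[11] C. Cai, A. R. Teel, and R. Goebel, "Smooth Lyapunov functions for hybrid systems, Part II: (Pre)asymptotically stable compact sets," *IEEE Trans. Automatic Control*, 2008.

[12] J. P. Hespanha, D. Liberzon, and A. R. Teel, "Lyapunov conditions for input-to-state stability of impulsive systems," *Automatica*, 2008.

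[13] S. Agmon and L. Nirenberg, "Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space," *Comm. Pure Appl. Math.*, 1967.

[14] B. Chazelle, "The total $s$-energy of a multiagent system," arXiv:1004.1447, 2010.
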